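# On the Minimax Estimation of Premiums and Right Tail Deviations over Many Risk Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the average premium of $K$ independent risk classes. For bounded claims and any continuous distortion, the minimax error is the error of best polynomial approximation of an explicit degree, up to a factor $1\pm\varepsilon$ in the degree and an explicit remainder. With a common bound, $n$ claims per class and $n,K\to\infty$ in any manner, we obtain the exact asymptotic minimax error for the PH-transform premium and the right tail deviation. We also find its order for unbounded claims under a moment condition, one boundary exponent being excluded.

**Keywords:** Insurance premium, Right tail deviation, Minimax estimation, Bernstein polynomials, Bernstein's constant.

## 1 Introduction and main results

Let $X\ge0$ be an insurance risk with distribution function (d.f.) $F$, and write $S=1-F$. For a continuous function $g$ on $[0,1]$ with $g(0)=0$, put

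$$H_g(F)=\int_0^\infty g(S(x))\,dx .$$

The two cases of main interest are

$$g(s)=s^\alpha\qquad\text{and}\qquad g(s)=s^\alpha-s,\qquad \alpha\in(0,1). \tag{1.1}$$

The first gives the PH-transform premium of Wang [1]. The second gives its risk loading, the right tail deviation, introduced in [2] for $\alpha=1/2$. The usual estimator replaces $F$ by the empirical d.f. Cheng, Wang and Yang [3] proved that it is strongly consistent if $EX^p<\infty$ for some $p>1/\alpha$, and asymptotically normal under a further tail condition. Necessary and sufficient conditions for the asymptotic normality of such $L$-statistics are due to Mason and Shorack [4].

These results concern one risk class. Over a portfolio of many classes the random errors average out, but the downward biases add up. We ask how accurately the premium of such a portfolio can be estimated.

Suppose that class $j=1,\dots,K$ has $n_j$ claims with unknown d.f. $F_j$, and that all claims are independent. Let $N_j(x)$ be the number of claims of class $j$ exceeding $x$. The average premium and its empirical estimator are

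$$\theta=\frac1K\sum_{j=1}^K H_g(F_j),\qquad W=\frac1K\sum_{j=1}^K\int_0^\infty g\big(N_j(x)/n_j\big)\,dx .$$

Except in Theorem 4, $F_j$ is an arbitrary d.f. on $[0,b_j]$, where $b_j$ is a known policy limit. For an estimator $T$ based on all the claims, let

$$R(T)=\sup_{F_1,\dots,F_K}\{E(T-\theta)^2\}^{1/2},\qquad R^*=\inf_T R(T).$$

We call the portfolio *balanced* if all $n_j=n$ and all $b_j=b$. Our first result says that monotone pricing rules cannot remove the bias.

**Theorem 1** Let the portfolio be balanced and $g(s)=s^\alpha$, $0<\alpha<1$. For all $n,K\ge1$, every estimator $T$ that is nondecreasing in each claim satisfies

$$R(T)\ge 4^{-1/(1-\alpha)}\,b\,n^{-\alpha}.$$

The empirical estimator is such a rule, and $R(W)\le C_\alpha b\{n^{-\alpha}+(nK)^{-1/2}\}$.

To describe $R^*$, let $\Lambda(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$. For $K\ge2$ define $d=d(n,K)\in(0,n]$ by

$$n\Lambda(d/n)=\log K\quad\text{if }K<4^n,\qquad d=n\quad\text{if }K\ge4^n .$$

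Since $x^2\le\Lambda(x)\le x^2\log4$, we have

$$nL/\log 4\le d^2\le nL,\qquad L:=\min(n,\log K). \tag{1.2}$$

Let $\|\cdot\|$ be the uniform norm on $[0,1]$, and let

$$e_y(g)=\min\{\|g-P\|:P\text{ a polynomial of degree at most }y\}.$$

Write $s(\vartheta)=\sin^2(\vartheta/2)$, and let $\omega$ be the modulus of continuity of $\vartheta\mapsto g(s(\vartheta))$. With $d_j=d(n_j,K)$, put

$$\bar e(a)=\frac1K\sum_{j=1}^K b_j\,e_{ad_j}(g),\qquad \bar\omega^2=\frac1K\sum_{j=1}^K b_j^2\,\omega(n_j^{-1/2})^2 .$$

Our main result is the following.

**Theorem 2** There is an absolute constant $C$ such that, for every continuous $g$ with $g(0)=0$, all $n_j$ and $b_j$, all $K\ge2$ and all $\varepsilon\in(0,1/2]$,

$$\bar e(1+\varepsilon)-\frac{C\bar\omega}{\varepsilon K^{\varepsilon/6}}\ \le\ R^*\ \le\ \bar e(1-\varepsilon)+\frac{C\bar\omega}{\varepsilon K^{\varepsilon/6}} . \tag{1.3}$$

The lower bound already holds when the claims of class $j$ take only the values $0$ and $b_j$. The upper bound is attained by an integral of the same kind as $W$. For a polynomial $P(s)=\sum_l a_ls^l$ of degree at most $n$, put $\phi_P(k)=\sum_l a_l\binom kl/\binom nl$. The estimator is

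$$\hat\theta=\frac1K\sum_{j=1}^K\int_0^{b_j}\phi_{P_j}(N_j(x))\,dx, \tag{1.4}$$

where $P_j$ is the best approximation to $g$ of degree at most $(1-\varepsilon)d_j$, and $\phi_{P_j}$ is formed with $n=n_j$.

Bernstein [5] proved that the error of best approximation of $|x|^{2\alpha}$ on $[-1,1]$ in degree $m$ is asymptotic to $\beta_{2\alpha}m^{-2\alpha}$, where $0<\beta_{2\alpha}<\infty$. The substitution $s=x^2$ gives, for both functions in (1.1),

$$e_y(g)\sim\beta_{2\alpha}(2y)^{-2\alpha},\qquad y\to\infty. \tag{1.5}$$

Let $\sigma(s)=\sqrt{s(1-s)}\,|g'(s)|$. Put $\sigma_*=\sup_{0<s<1}\sigma(s)$ if $\alpha>1/2$, and $\sigma_*=0$ if $\alpha\le1/2$.

**Theorem 3** Let the portfolio be balanced and let $g$ be either function in (1.1). As $n,K\to\infty$ in any manner,

$$R^*\sim b\,\max\Big\{\frac{\beta_{2\alpha}}{(2d)^{2\alpha}},\ \frac{\sigma_*}{\sqrt{nK}}\Big\}.$$

For Wang's right tail deviation, $\alpha=1/2$ and $\beta_1=0.280169\ldots$ is Bernstein's constant [6]. Thus

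$$R^*\sim\frac{\beta_1b}{2\sqrt{n\log K}}\quad\text{if }\log K=o(n),\qquad R^*\sim\frac{\beta_1b}{2n}\quad\text{if }K\ge4^n,$$

and $d$ describes the whole transition between these two cases. By Theorem 1, no monotone estimator of the PH-transform premium attains the minimax order when $\alpha\le1/2$ and $n,K\to\infty$.

The tail value at risk is covered as well.

**Corollary of Theorem 2** Let the portfolio be balanced and $g(s)=\min(s/q,1)$, with $q\in(0,1)$ fixed. As $n,K\to\infty$ in any manner,

$$R^*\sim\frac{\beta_1b}{2d}\sqrt{\frac{1-q}{q}} .$$

Our last result treats unbounded claims under the moment condition of [3].

**Theorem 4** Let $g$ be either function in (1.1), and let $p>1/\alpha$ with $\alpha-1/p\ne1/2$. Suppose that all $n_j=n$, and take the supremum in $R(T)$ over all d.f.'s on $[0,\infty)$ with $\int x^p\,dF_j\le b^p$. Then, for all $n\ge1$ and $K\ge3$,

$$R^*\asymp b\,\big\{n^{1/p-\alpha}L^{-\alpha-1/p}+(nK)^{-1/2}\big\},$$

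with constants depending only on $\alpha$ and $p$.

We do not determine the constant in Theorem 4.

The general method is to estimate an approximating polynomial without bias, and to prove lower bounds with priors whose moments agree. It goes back to Lepski, Nemirovski and Spokoiny [7]. Cai and Low [8] found the exact constant, again involving $\beta_1$, for the average absolute value of bounded normal means, and the rate for unbounded means. Jiao et al. [9] and Wu and Yang [10] found the rates for power sums and entropy. Our proof of Theorem 4 applies their scheme to each high layer separately.

The closest model is that of Tian, Kong and Valiant [11] and Vinayak et al. [12], who estimate the distribution of $K$ binomial parameters in Wasserstein distance. They obtain the orders $1/n$ and $(n\log K)^{-1/2}$ in certain ranges of $n$ and $K$, and [12] does so by bounding Bernstein coefficients. Polyanskiy and Wu [13] use convex duality and complex analysis to find rates in related problems. As far as we know, the exact degree $d$ and the resulting constants are new even for binomial data. They come from Lemmas 1 and 2, which use the same family of ellipses in opposite directions and lose no factor depending on $n$.

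Theorem 1 is proved in section 2, and section 3 contains the lemmas. Theorems 2, 3 and 4 are proved in sections 4, 5 and 6. The constants $C$ are absolute in sections 3 and 4, except where a subscript says otherwise. Elsewhere they may depend on $\alpha$ and $p$.

## 2 Proof of Theorem 1

Let $N$ be binomial $(n,s)$, and write $E_s$ and $\mathrm{sd}_s$ for the corresponding mean and standard deviation. Put

$$\pi_k(s)=\binom nk s^k(1-s)^{n-k},\qquad B_ng(s)=E_s\,g(N/n).$$

For any weights $\phi$, which may also depend on $x$, the Fubini theorem and the Minkowski inequality give

$$E\!\int\phi(N_j(x))\,dx=\int E_{S_j(x)}\phi(N)\,dx,\qquad \mathrm{sd}\!\int\phi(N_j(x))\,dx\le\int \mathrm{sd}_{S_j(x)}\phi(N)\,dx. \tag{2.1}$$

For both functions in (1.1) we claim that

$$\|g-B_ng\|\le Cn^{-\alpha},\qquad \mathrm{sd}_s\,g(N/n)\le Cn^{-\alpha}+n^{-1/2}\sigma(s)I_{\{s\ge1/n\}} . \tag{2.2}$$

If $s<1/n$, this follows from $0\le g(u)\le u^\alpha$ and $E_sN^{2\alpha}\le E_sN^2\le2$. Now let $s\ge1/n$. The inequality $y^\alpha\ge y/\{\alpha+(1-\alpha)y\}$ between the geometric and harmonic means, together with concavity, gives

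$$|g(u)-g(s)-g'(s)(u-s)|\le s^{\alpha-2}(u-s)^2 .$$

Since $E_s(N/n-s)^4\le4s^2/n^2$, this remainder has $L^2$ norm at most $2n^{-\alpha}$ at $u=N/n$. So (2.2) holds. As $\sigma(s)\le s^{\alpha-1/2}$, the bound for $R(W)$ follows from (2.1) and (2.2).

For the lower bound take $b=1$ and $u=4^{-1/(1-\alpha)}$, so that $u^\alpha=4u$. Let the claims of class $j$ be Bernoulli $(s_j)$. Under a first prior, all $s_j=u/n$. Under a second, the $s_j$ are independent, and equal $1/n$ with probability $2u$ and $0$ otherwise. By the monotone likelihood ratio property, for $k\ge1$,

$$P_{u/n}(N\ge k)\le\frac{P_{u/n}(N\ge1)}{P_{1/n}(N\ge1)}\,P_{1/n}(N\ge k)\le2u\,P_{1/n}(N\ge k).$$

Claims within a class are exchangeable, so the whole sample is stochastically smaller under the first prior. Hence $ET$ is no larger under the first prior than under the second. But $E\theta$ is larger by $(u^\alpha-2u)n^{-\alpha}=2un^{-\alpha}$. Since $|ET-E\theta|\le R(T)$ under each prior, we get $R(T)\ge un^{-\alpha}$.

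## 3 Some lemmas on Bernstein polynomials

In this section $K\ge2$, $0<\varepsilon\le1/2$ and $d=d(n,K)$. Differentiation shows that

$$\sup_{t\ge0}\frac{e^{dt}}{\cosh^nt}=e^{n\Lambda(d/n)/2}\le\sqrt K . \tag{3.1}$$

If $d<n$, the supremum equals $\sqrt K$ and is attained where $\tanh t=d/n$.

We use two classical facts (see [14]). The operator $B_n$ does not increase the degree of a polynomial. Also, a polynomial $P$ of degree at most $m$ satisfies Bernstein's inequality

$$|P(z)|\le e^{mt}\|P\|\qquad\text{for complex }z\text{ with }|z|+|1-z|\le\cosh t,\quad t\ge0. \tag{3.2}$$

Note that $E_s\phi_P(N)=P(s)$. Thus the $\phi_P(k)$ are the coefficients of $P$ in the basis $\pi_0,\dots,\pi_n$.

**Lemma 1** If $P$ has degree at most $(1-\varepsilon)d$, then

$$\max_k|\phi_P(k)|\le C\varepsilon^{-1/2}K^{(1-\varepsilon)/2}\|P\| . \tag{3.3}$$

Moreover, for every continuous $g$,

$$\max_k|\phi_P(k)-g(k/n)|\le C\varepsilon^{-1/2}K^{(1-\varepsilon)/2}\big(\|g-P\|+\|g-B_ng\|\big). \tag{3.4}$$

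**Proof** We have $\phi_P(0)=P(0)$ and $\phi_P(n)=P(1)$. For $0<k<n$ and $|u|<\pi$, put

$$s=k/n,\qquad w=1-s+se^{iu},\qquad z=se^{iu}/w .$$

Then $w^nP(z)=\sum_l\phi_P(l)\pi_l(s)e^{ilu}$, and therefore

$$\phi_P(k)\pi_k(s)=\frac1{2\pi}\int_{-\pi}^{\pi}w^nP(z)e^{-iku}\,du .$$

Since $|z|+|1-z|=1/|w|$, we may apply (3.2) with $\cosh t=1/|w|$. Together with (3.1), this gives

$$|w|^{(1-\varepsilon)n}|P(z)|\le\Big(\frac{e^{dt}}{\cosh^nt}\Big)^{1-\varepsilon}\|P\|\le K^{(1-\varepsilon)/2}\|P\| .$$

Further, $|w|^2\le\exp\{-4s(1-s)u^2/\pi^2\}$, so that

$$\int_{-\pi}^\pi|w|^{\varepsilon n}du\le C\{\varepsilon ns(1-s)\}^{-1/2}.$$

By Stirling's formula, $1/\pi_k(s)\le C\{ns(1-s)\}^{1/2}$. This proves (3.3).

The polynomial $P-B_nP$ also has degree at most $(1-\varepsilon)d$. Its coefficients are $\phi_P(k)-P(k/n)$, and its norm is at most $2\|g-P\|+\|g-B_ng\|$. Applying (3.3) to it gives (3.4).

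The next lemma shows that degrees slightly above $d$ are almost invisible in the data.

**Lemma 2** Let $K\ge8$. Let $\nu$ be a signed measure on $[0,1]$ of total variation $2$ which annihilates all polynomials of degree at most $(1+\varepsilon)d$. Then there is a probability measure $\mu$ on $[0,1]$ such that

$$\Big|\int\pi_k\,d\nu\Big|\le\gamma\int\pi_k\,d\mu,\quad k=0,\dots,n,\qquad\text{where }\gamma=C\varepsilon^{-1}K^{-1/2-\varepsilon/4}. \tag{3.5}$$

**Proof** If $d=n$, the left side vanishes. Otherwise let $\tanh t=d/n$ and $D=(1+\varepsilon)d$. By (3.1),

$$\cosh^nt=e^{dt}K^{-1/2},\qquad Dt\ge dt\ge\tfrac12\log K>1 .$$

Let $\kappa(y)=1/\cosh(yt)$ for $y\ge D$, and extend $\kappa$ to $[0,D]$ by its tangent at $D$. Since $1/\cosh$ is convex on $[1,\infty)$, the function $\kappa$ is convex and decreases to $0$. Also

$$\kappa(0)\le2(1+Dt)e^{-Dt}.$$

By Pólya's criterion there is a symmetric random variable $V$ with $\kappa(y)=\kappa(0)E\cos(yV)$ for $y\ge0$.

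For a real polynomial $P$ define

$$(MP)(s(\vartheta))=\kappa(0)\,\mathrm{Re}\,E\,P\big(s(\vartheta+V+it)\big),\qquad0\le\vartheta\le\pi .$$

Let $P$ be the Chebyshev polynomial of degree $l$, given by $P(s(\vartheta))=\cos l\vartheta$. Then $MP=\kappa(l)\cosh(lt)\,P$. This equals $P$ if $l\ge D$, while $\nu$ annihilates both $P$ and $MP$ if $l<D$. By linearity,

$$\int\pi_k\,d\nu=\int M\pi_k\,d\nu .$$

For real $y$, the point $z=s(y+it)$ satisfies $|z|+|1-z|=\cosh t$. Hence

$$|\pi_k(z)|=\cosh^nt\cdot\pi_k\big(|z|/\cosh t\big).$$

Let $s(\vartheta)$ have law $|\nu|/2$, independently of $V$, and let $\mu$ be the law of $|s(\vartheta+V+it)|/\cosh t$. The last two displays give (3.5) with the factor

$$2\kappa(0)\cosh^nt\le4(1+Dt)e^{-\varepsilon dt}K^{-1/2}\le C\varepsilon^{-1}e^{-\varepsilon dt/2}K^{-1/2}.$$

This is at most $\gamma$, because $dt\ge\frac12\log K$.

The last lemma is a form of the two-prior method of [7], [8].

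**Lemma 3** Let two priors on $(F_1,\dots,F_K)$ give the data the densities $f_+$ and $f_-$, and put $h^2=\int(\sqrt{f_+}-\sqrt{f_-})^2$. Let $Y$ be a statistic such that $\theta-Y$ has means $a_+\ge a_-$ and standard deviations at most $\tau$ under the two priors. With $A=(a_+-a_-)/2$,

$$R^*\ge A-h(2A+\tau).$$

**Proof** It suffices to consider $T$ with $R(T)<A$. Put

$$U=T-Y-\tfrac12(a_++a_-)=(T-\theta)+(\theta-Y-a_\pm)\pm A .$$

Then $E_+U-E_-U\ge2A-2R(T)$ and $(E_\pm U^2)^{1/2}\le2A+\tau$. By the Schwarz inequality,

$$E_+U-E_-U=\int U(\sqrt{f_+}+\sqrt{f_-})(\sqrt{f_+}-\sqrt{f_-})\le2h(2A+\tau),$$

and the lemma follows.

## 4 The proof of Theorem 2

We drop the index $j$ when dealing with one class. If $s=s(\vartheta)\in(0,1)$ and $u=s(\vartheta')$ with $\vartheta,\vartheta'\in[0,\pi]$, then

$$|u-s|=\Big|\sin\frac{\vartheta'-\vartheta}2\Big|\sin\frac{\vartheta'+\vartheta}2\ge\frac{|\vartheta'-\vartheta|}\pi\sqrt{s(1-s)} .$$

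Also $|g(u)-g(s)|\le(1+\sqrt n\,|\vartheta'-\vartheta|)\,\omega(n^{-1/2})$. This gives the first of the inequalities

$$\big\{E_s(g(N/n)-g(s))^2\big\}^{1/2}\le(1+\pi)\,\omega(n^{-1/2}),\qquad e_{d/2}(g)\le C\omega(n^{-1/2}). \tag{4.1}$$

The second follows from Jackson's theorem, $e_y(g)\le C\omega(1/y)$ (see [14]), since $d^2\ge n/2$ by (1.2).

**The upper bound.** By (2.1), the bias of $\hat\theta$ is at most $\bar e(1-\varepsilon)$ in absolute value. By (3.4) and (4.1),

$$\mathrm{sd}_s\,\phi_P(N)\le C\varepsilon^{-1/2}K^{(1-\varepsilon)/2}\omega(n^{-1/2})\qquad\text{for all }s .$$

The classes are independent, so (2.1) gives $\mathrm{sd}\,\hat\theta\le C\varepsilon^{-1/2}K^{-\varepsilon/2}\bar\omega$. This proves the upper bound in (1.3).

**The lower bound.** Write $\bar e=\bar e(1+\varepsilon)$. We shall prove

$$R^*\ge\bar e-C_0\varepsilon^{-1}K^{-\varepsilon/6}\big(\bar e+K^{-1/2}\bar\omega\big) \tag{4.2}$$

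for an absolute constant $C_0$. This suffices, since $\bar e\le C\bar\omega$ by (4.1). Put $\eta=K^{-\varepsilon/6}$. If $C_0$ is large, (4.2) is trivial unless $K\ge8$ and $\eta+\gamma\le1$, so we assume both.

Fix a class and write $e=e_{(1+\varepsilon)d}(g)$. By the Hahn–Banach theorem there is a measure $\nu$ as in Lemma 2 with $\int g\,d\nu=2e$. It annihilates constants, so $\nu=\nu_+-\nu_-$ with probability measures $\nu_\pm$. Take $\mu$ from Lemma 2. Let each claim equal $b$ with probability $s$ and $0$ otherwise, and give $s$ the two priors

$$\lambda_\pm=(1-\eta)\nu_\pm+\eta\mu .$$

The number $N$ of nonzero claims is sufficient. Its probabilities $q_\pm(k)=\int\pi_k\,d\lambda_\pm$ are at least $\eta\int\pi_k\,d\mu$. Hence, by (3.5),

$$\sum_k\Big(\sqrt{q_+(k)}-\sqrt{q_-(k)}\Big)^2\le\sum_k\frac{(q_+(k)-q_-(k))^2}{q_+(k)+q_-(k)}\le\frac{\gamma^2}\eta .$$

Use these priors independently in all classes. Squared Hellinger distances are subadditive over products, so

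$$h\le(K\gamma^2/\eta)^{1/2}\le C\varepsilon^{-1}K^{-\varepsilon/6}.$$

We apply Lemma 3 with $Y=W$. Here

$$\theta-W=\frac1K\sum_j b_j\{g(s_j)-g(N_j/n_j)\}$$

has independent terms, so by (4.1) we may take $\tau=CK^{-1/2}\bar\omega$. Moreover,

$$A=\frac{1-\eta}{2K}\sum_jb_j\int(g-B_{n_j}g)\,d\nu_j .$$

In one class, let $P$ be the best approximation to $g$ of degree at most $(1+\varepsilon)d$. Since $\nu$ annihilates $B_nP$, (3.5) gives

$$\Big|\int B_ng\,d\nu\Big|=\Big|\int B_n(g-P)\,d\nu\Big|\le\gamma e .$$

Thus $|A-\bar e|\le(\eta+\gamma)\bar e$, and in particular $0\le A\le2\bar e$. Now (4.2) follows from Lemma 3, completing the proof of Theorem 2.

**Proof of the Corollary** For $|c|<1$, the error of best approximation of $|x-c|$ on $[-1,1]$ in degree $m$ is asymptotic to $\beta_1\sqrt{1-c^2}/m$ (Bernstein [15]). Since $g(s)=(s+q-|s-q|)/(2q)$, we get

$$e_y(g)\sim\frac{\beta_1}{2y}\sqrt{\frac{1-q}q}.$$

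By (1.2), $d\to\infty$ and $\omega(n^{-1/2})\le C_qn^{-1/2}\le C_q\sqrt{\log K}/d$. So for fixed $\varepsilon$ the remainder in (1.3) is $o(b/d)$. Finally let $\varepsilon\downarrow0$.

## 5 The proof of Theorem 3

Take $b=1$, and write

$$\Delta=\beta_{2\alpha}(2d)^{-2\alpha},\qquad \Sigma=\sigma_*/\sqrt{nK}.$$

By (1.2), $d\to\infty$ and $n^{-\alpha}\le C(\log K)^\alpha\Delta$. Also $\omega(n^{-1/2})\le Cn^{-\min(\alpha,1/2)}$. If $\alpha\le1/2$, the remainder in (1.3) is therefore $o(\Delta)$ for each fixed $\varepsilon$, and the theorem follows from (1.5).

Now let $\alpha>1/2$. From (4.2) and (1.5) we get

$$R^*\ge(1-o(1))(1+\varepsilon)^{-2\alpha}\Delta-o(\Sigma).$$

Next let all $nK$ claims be Bernoulli with a common parameter near a point where $\sigma(s)$ is largest. The local asymptotic minimax theorem ([16], Theorem 8.11) gives $R^*\ge(1-o(1))\Sigma$. Letting $\varepsilon\downarrow0$ proves the lower bound.

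For the upper bound we need a polynomial whose error is small where the variance is large. Fix $\varepsilon\in(0,1/2]$. The function $\sigma$ is continuous and $\sigma(0+)=0$, so there is an integer $r$ with

$$\sigma(s)\le\sigma_*\{1-(1-s)^r\}+\varepsilon,\qquad0<s\le1 . \tag{5.1}$$

Let $m=\lfloor(1-\varepsilon)d\rfloor-r$. Let $Q_1$ be the best approximation to $g$ of degree $m$, and let $Q_2$ be the partial sum of degree $m$ of its Chebyshev series. The classical expansion

$$s(\vartheta)^\alpha=c_0-\sum_{l\ge1}c_l\cos l\vartheta,\qquad c_l=\frac{2^{1-2\alpha}\Gamma(2\alpha+1)\sin\pi\alpha}{\pi}\cdot\frac{\Gamma(l-\alpha)}{\Gamma(l+\alpha+1)}\quad(l\ge1)$$

has positive decreasing coefficients of order $l^{-1-2\alpha}$. Summation by parts gives $|g(s)-Q_2(s)|\le c_{m+1}/\sqrt s$.

Put

$$P=(1-s)^rQ_1+\{1-(1-s)^r\}Q_2 .$$

Its degree is at most $(1-\varepsilon)d$. Since $1-(1-s)^r\le rs$, we have, uniformly in $s$,

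$$|g(s)-P(s)|\le\{(1-s)^r+o(1)\}(1-\varepsilon)^{-2\alpha}\Delta .$$

Use this $P$ for every class in (1.4). Let $t_j=\int_0^1(1-S_j(x))^rdx\in[0,1]$, and let $\bar t$ be the average of the $t_j$. By (2.1),

$$|E\hat\theta-\theta|\le(\bar t+o(1))(1-\varepsilon)^{-2\alpha}\Delta .$$

By (2.1), (2.2), (3.4) and (5.1), the $j$th integral in (1.4) has standard deviation at most

$$n^{-1/2}\{\sigma_*(1-t_j)+\varepsilon\}+C\varepsilon^{-1/2}K^{(1-\varepsilon)/2}n^{-\alpha}.$$

Consequently

$$\mathrm{sd}\,\hat\theta\le\sqrt{1-\bar t}\;\Sigma+\varepsilon(nK)^{-1/2}+o(\Delta).$$

All these bounds are uniform in the $F_j$. Since $\bar t^{\,2}\Delta^2+(1-\bar t)\Sigma^2\le\max(\Delta,\Sigma)^2$, we obtain

$$R(\hat\theta)\le(1+C\varepsilon+o(1))\max(\Delta,\Sigma).$$

Letting $\varepsilon\downarrow0$ completes the proof.

## 6 The proof of Theorem 4

Take $b=1$, so that $S_j(x)\le x^{-p}$. Note that $L\ge1$, and put

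$$x_0=(n/L)^{1/p},\qquad\rho=x_0(nL)^{-\alpha}=n^{1/p-\alpha}L^{-\alpha-1/p}.$$

**The upper bound.** We estimate $H_g(F_j)$ by $\int_0^\infty\phi_{P_x}(N_j(x))\,dx$, where the polynomial $P_x$ now depends on the level $x$.

For $x\le x_0$, let $P_x$ be the best approximation to $g$ on $[0,1]$ of degree at most $d/2$. By (1.2) and (1.5), these levels contribute a bias of at most $C\rho$. By (2.2) and (3.4), they contribute a standard deviation of at most

$$CK^{1/4}x_0n^{-\alpha}+n^{-1/2}\int_0^{x_0}S_j(x)^{\alpha-1/2}I_{\{S_j(x)\ge1/n\}}\,dx\le C\big(K^{1/4}n^{1/p-\alpha}+n^{-1/2}\big). \tag{6.1}$$

For $\alpha\le1/2$ the last step uses $S_j(x)\ge1/n$. For $\alpha>1/2$ it uses $S_j(x)\le\min(1,x^{-p})$ and $p(\alpha-1/2)\ne1$.

For $x>x_0$, put

$$v=x^{-p},\qquad y=\frac L{nv}=\Big(\frac x{x_0}\Big)^p,\qquad m=\Big\lfloor\frac L{2\log(72y)}\Big\rfloor .$$

Let $P_x$ be the best approximation to $g$ on $[0,v]$ of degree $m$. By scaling and (1.5), its error on $[0,v]$ is at most

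$$Cv^\alpha(m+1)^{-2\alpha}\le Cv^\alpha L^{-2\alpha}\log^2(72y).$$

Also $|P_x|\le2v^\alpha$ on $[0,v]$. Fix $s\in[0,v]$. By (3.2), rescaled to $[0,v]$, we have $|P_x(z)|\le2v^\alpha6^m$ for $|z-s|\le v$. The Cauchy estimate then bounds the Taylor coefficients $a_l$ of $P_x$ at $s$ by $2v^{\alpha-l}6^m$.

Write $N=\xi_1+\dots+\xi_n$ with independent Bernoulli variables. By the uniqueness of unbiased estimators based on $N$,

$$\phi_{P_x}(N)=\sum_{l\le m}a_l\binom nl^{-1}\sum_{|J|=l}\ \prod_{i\in J}(\xi_i-s),$$

and the products are orthogonal under $P_s$. Since $\binom nl\ge(n/L)^l$ for $l\le m$,

$$E_s\phi_{P_x}(N)^2\le\sum_{l\le m}\frac{a_l^2v^l}{\binom nl}\le4v^{2\alpha}36^m\sum_{l\le m}y^l\le4v^{2\alpha}(72y)^m\le4v^{2\alpha}\sqrt K .$$

Because $p\alpha>1$,

$$\int_{x_0}^\infty v^\alpha\log^2(72y)\,dx\le Cx_0(L/n)^\alpha=CL^{2\alpha}\rho .$$

Hence the integral defining the estimator converges absolutely a.s. The levels $x>x_0$ contribute a bias of at most $C\rho$ and a standard deviation of at most $CK^{1/4}L^{2\alpha}\rho$.

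Combine this with (6.1) and $n^{1/p-\alpha}\le L^2\rho$, and average over the classes. We get

$$R^*\le C\{\rho+K^{-1/4}L^2\rho+(nK)^{-1/2}\}\le C\{\rho+(nK)^{-1/2}\}.$$

**The lower bound.** The term $(nK)^{-1/2}$ is the usual two-point bound for $nK$ Bernoulli claims with a common parameter near a point where $g'\ne0$.

For the other term, let $c>0$ satisfy $2ec\le e^{-3}$, and put $v=cL/n$ and $m=\lceil L\rceil$. Let each claim of class $j$ equal $v^{-1/p}$ with probability $s_j\in[0,v]$, and $0$ otherwise. The moment condition then holds.

By the Hahn–Banach theorem, scaling and (1.5), there are probability measures $\nu_\pm$ on $[0,v]$ with the same first $m$ moments such that

$$\int g\,d(\nu_+-\nu_-)\ge2c_1v^\alpha L^{-2\alpha},$$

where $c_1>0$ depends only on $\alpha$. Use them as priors, independently in all classes, and apply Lemma 3 with $Y=0$. We have

$$A\ge c_1v^{\alpha-1/p}L^{-2\alpha}=c_1c^{\alpha-1/p}\rho .$$

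Since $0\le\theta\le v^{\alpha-1/p}$, we may take $\tau=v^{\alpha-1/p}\le L^{2\alpha}A/c_1$.

If $L=n$, the data have the same law under both priors, so $h=0$. Otherwise $L=\log K$. The absolute values of the coefficients of $s^l$ in $\pi_0,\dots,\pi_n$ add up to $2^l\binom nl$. Therefore

$$\sum_k\Big|\int\pi_k\,d(\nu_+-\nu_-)\Big|\le2\sum_{l>m}\binom nl(2v)^l\le2\sum_{l>m}(2ec)^l\le8ec\,K^{-3}.$$

The left side bounds the squared Hellinger distance for one class, so $h\le\sqrt{8ec}/K$.

As $L^{2\alpha}\le K$, a sufficiently small $c$, depending only on $\alpha$, gives $h(2A+\tau)\le A/2$. Lemma 3 now yields $R^*\ge A/2$, completing the proof of Theorem 4.
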